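# Quasiconvex Min-Max Programs with Semi-Infinite Constraints: A Dimension-Free Bound on the Number of Violated Indices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lin, Wu and Sheu proved that a continuous min-max program with semi-infinite constraints can be solved approximately by finitely many searches for an arbitrary violated index, but they gave no bound on the number of searches. We give an algorithm that uses the same searches and two further inputs. One is a cover of the domain by $N$ open cells on which the data vary by at most one sixth of the tolerances. The other is a grid of $\Lambda$ levels bracketing the optimal value. The algorithm is finite for all continuous data. For quasiconvex data on a convex domain it needs only $O(\ln N\cdot\ln\ln N\cdot\ln(N\Lambda))$ searches, with an absolute constant. The same bound holds whenever the domain and the sublevel sets belong to a known family whose nonempty finite intersections are contractible. Every deterministic method can be forced to make $\Omega((\ln N)^2/(\ln\ln N)^3)$ searches, even for convex data and $\Lambda=1$, so the exponent 2 of $\ln N$ is optimal. The bounds count searches, not arithmetic operations.

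**Keywords**— Min-max Programs, Semi-infinite Constraints, Exchange Methods, Metric Entropy, Centerpoints.

## 1. INTRODUCTION

The subject of this paper is the program

$$(P)\qquad \min_{x\in X}\ F(x)=\max_{t\in T}f(t,x)\qquad \text{s.t.}\quad g(s,x)\le 0,\ \ \forall s\in S, \tag{1}$$

where $X\subset\mathbb R^n$ and $T,S\subset\mathbb R^d$ are nonempty compact sets and $f,g$ are continuous. We assume that (1) is feasible, and write $x^*$ for a minimizer and $\alpha^*=F(x^*)$. Given tolerances $\gamma,\eta>0$, we seek $\bar x\in X$ with

$$F(\bar x)\le\alpha^*+\gamma,\qquad \max_{s\in S}g(s,\bar x)\le\eta. \tag{2}$$

The exchange method of Blankenship & Falk (1976) solves a finite relaxation of (1) and then adds a most violated index. Sheu & Lin (2004) combined this scheme with entropic regularization of the objective. Lin et al. (2012) showed that *any* index violated by more than the tolerance may be added. Their main theorem (Theorem 8 there) proves that this relaxed algorithm stops. Its output satisfies (2) with $\gamma+(\ln\bar m)/\bar p$ in place of $\gamma$, where $\bar m$ is the final number of indices taken from $T$ and $\bar p$ is the final regularization parameter.

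We call the search underlying their algorithm a *test*. A test at $(x,\beta)\in X\times\mathbb R$ returns some $t\in T$ with $f(t,x)>\beta$, or some $s\in S$ with $g(s,x)>\eta$, or reports that neither exists. The method has no control over which violated index is returned. Once an index has been returned, the whole function $f(t,\cdot)$ or $g(s,\cdot)$ is available. There is no other access to $T$ and $S$. We ask how many tests are needed.

The proof of Lin et al. is a compactness argument. Its quantitative form involves the number $N$ of cells needed to cover $X$ so that the data are nearly constant on each cell. The packing argument of Mutapcic & Boyd (2009) bounds the number of added constraints by $N$. The relaxed algorithm can attain this order on a linear program in one variable (Problem 7).

Better bounds are known under additional structure. For convex $L$-Lipschitz data on a convex domain of diameter $D$ and tolerance $\varepsilon$, the center of gravity method takes $O(n\ln(2+LD/\varepsilon))$ steps, and subgradient and mirror descent bounds are polynomial in $LD/\varepsilon$; see Nemirovsky & Yudin (1983). Obozov & Gasnikov (2026) attain the optimal interpolation between these regimes on Euclidean balls. Bullins et al. (2026) and Martínez-Rubio & Guzmán (2026) treat Lipschitz convex problems whose norm is not matched to the domain. Oustry & Cerulli (2025) prove an $O(1/k)$ rate for an inexact exchange method with a strongly convex objective and linear constraints. All of these results use the linear structure of the domain.

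The approach closest to ours tests a *centerpoint* of the remaining candidates, so that every answer eliminates a fixed fraction of them. By the theorem of Rado (1946), the fraction $1/(n+1)$ can be achieved in $\mathbb R^n$. Basu & Oertel (2017) developed this into a general optimization method, and Rusciano (2018) carried it to Hadamard manifolds. Hanneke et al. (2021) use Helly numbers in a similar way in online learning. The cost of these methods is proportional to the dimension or to a Helly number, either of which can be exponentially larger than $\ln N$. The topological centerpoint theorem of Karasev (2012) also depends on a dimension. The dimension-free theorem of Adiprasito et al. (2020) is Euclidean and depends on the diameter.

Our aim is to replace the dimension by $\ln N$, using no norm, diameter or Lipschitz constant. Section 2 states the algorithm and proves (2) for all continuous data. Section 3 proves an approximate centerpoint theorem with $O(\ln N\ln\ln N)$ in place of $n+1$, under a contractibility hypothesis that covers quasiconvex data on convex domains. This gives the main result, Theorem 6. Section 4 shows that the bound is optimal for deterministic methods up to a power of $\ln\ln N$. It also shows that neither the hypothesis nor the knowledge of the cells can be dropped.

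## 2. A CENTRAL EXCHANGE ALGORITHM AND ITS CONVERGENCE PROOF

**Definition 1.**

A *system of cells* for (1) is a cover of $X$ by nonempty relatively open sets $U_1,\dots,U_N$ such that

$$|f(t,x)-f(t,y)|\le\frac\gamma6,\qquad |g(s,x)-g(s,y)|\le\frac\eta6 \tag{3}$$

for all $t\in T$ and $s\in S$, whenever $x$ and $y$ lie in a common cell.

Such a system always exists, by uniform continuity. The cells may have any shape. We fix points $v_i\in U_i$ and put $V=\{v_1,\dots,v_N\}$. We also suppose that bounds $\alpha_-\le\alpha^*\le\alpha_+$ are given, and define the set of *levels*

$$\mathcal A=\Big\{\alpha_-+\frac{j\gamma}{6}: j=1,\dots,\Lambda\Big\},\qquad \Lambda=\Big\lceil\frac{6(\alpha_+-\alpha_-)}{\gamma}\Big\rceil+1 .$$

Prior knowledge of the shape of the data is expressed by a family $\mathcal K$ of subsets of $X$ that contains $\emptyset$ and $X$. In this section $\mathcal K$ is arbitrary. In Section 3 we use the following hypotheses.

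**(H1)** Every nonempty intersection of finitely many members of $\mathcal K$ is contractible.

**(H2)** The sets $\{x\in X:f(t,x)\le c\}$ and $\{x\in X:g(s,x)\le c\}$ belong to $\mathcal K$ for all $t\in T$, $s\in S$ and $c\in\mathbb R$.

If $X$ is convex and the data are quasiconvex in $x$, both hold with $\mathcal K$ the family of convex subsets of $X$. An example is rational Chebyshev approximation over a compact convex set of coefficients with positive denominators. The hypotheses also cover geodesically quasiconvex data on a geodesically convex subset of a Hadamard manifold, and they are preserved by homeomorphic changes of variables.

**Definition 2.**

Let $\mathcal G$ be the class of functions $\varphi:X\to\mathbb R$ whose sublevel sets $\{\varphi\le c\}$ all belong to $\mathcal K$, and which satisfy $|\varphi(x)-\varphi(y)|\le1$ whenever $x,y$ lie in a common cell. For a probability measure $\mu$ on $V$, the *depth* of $x\in V$ is

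$$\operatorname{dep}_\mu(x)=\min_{\varphi\in\mathcal G}\ \mu\{v\in V:\varphi(v)\ge\varphi(x)-4\}. \tag{4}$$

The class $\mathcal G$ contains the constants and is closed under adding constants. The minimum exists because $\mu$ takes finitely many values. The depth depends only on $\mathcal K$, the cells and $\mu$, so determining it requires no test.

The algorithm keeps a list $\mathcal L\subset V\times\mathcal A$ of candidate pairs and deletes those that the tests refute, as in the halving algorithm described by Littlestone (1988). The operation $\operatorname{Update}(x,\alpha)$ makes one test at $(x,\alpha+2\gamma/3)$ and acts on the answer as follows.

1. If $t\in T$ is returned, delete every pair $(v,\alpha')$ with $f(t,v)>\alpha'$.
2. If $s\in S$ is returned, delete every pair $(v,\alpha')$ with $g(s,v)>\eta/3$.
3. If no violated index exists, set $\bar x=x$ and delete every pair $(v,\alpha')$ with $\alpha'\ge\alpha$.

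**Algorithm 1**

**Initial** Take the cells, the levels and the family $\mathcal K$ as input. Set $\mathcal L=V\times\mathcal A$.

**Step 1.** If $\mathcal L$ is empty, return $\bar x$ and STOP.

**Step 2.** Choose a level $\alpha$ occurring in $\mathcal L$ such that at least half of the pairs have level at most $\alpha$ and at least half have level at least $\alpha$. Let $\mu$ be the distribution of $v$ when $(v,\alpha')$ is uniform on the pairs of $\mathcal L$ with $\alpha'\le\alpha$.

**Step 3.** Choose $x\in V$ maximizing $\operatorname{dep}_\mu$, and perform $\operatorname{Update}(x,\alpha)$.

**Step 4.** If Step 3 deleted nothing, choose any $(v,\alpha')\in\mathcal L$ and perform $\operatorname{Update}(v,\alpha')$.

**Step 5.** Return to Step 1.

**Proposition 3.**

*For every feasible program (1) and every family $\mathcal K$, Algorithm 1 stops after at most $2N\Lambda$ tests and returns a point satisfying (2).*

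**Proof.**

If $(v,\alpha')\in\mathcal L$, each of the three outcomes of $\operatorname{Update}(v,\alpha')$ deletes this pair. Every iteration therefore deletes a pair and makes at most two tests, which gives the count.

Let $v^*\in V$ share a cell with $x^*$. By the definition of $\mathcal A$, there is a level $\hat\alpha$ with $\alpha^*+\gamma/6\le\hat\alpha<\alpha^*+\gamma/3$. By (3), $f(t,v^*)\le\hat\alpha$ for all $t$, and $g(s,v^*)\le\eta/6$ for all $s$. Hence only outcome 3 can delete $(v^*,\hat\alpha)$, and this outcome must occur at some level not exceeding $\hat\alpha$.

Every update uses a level still present in $\mathcal L$, so successive occurrences of outcome 3 have decreasing levels. The last occurrence therefore gives

$$F(\bar x)\le\hat\alpha+\frac{2\gamma}3<\alpha^*+\gamma,\qquad \max_{s\in S}g(s,\bar x)\le\eta. \qquad ■$$

Lin et al. (2012) also assert that their output satisfies $F(\bar x)\ge\alpha^*$. This can fail, because $\bar x$ need not be feasible (Problem 7), and for this reason (2) is one-sided. The restriction technique of Mitsos (2011) restores a two-sided estimate under an additional assumption. Suppose that the program with constraints $g+\eta\le0$ has optimal value at most $\min\{\alpha_+,\alpha^*+\gamma\}$. Applied to that program with the same cells, Algorithm 1 returns a feasible point of (1) with $0\le F(\bar x)-\alpha^*\le2\gamma$.

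## 3. A DIMENSION-FREE BOUND

We now show that, under (H1), Step 3 always finds a point of large depth. Put

$$a=\lceil\log_2(4N)\rceil,\qquad \kappa=2a\,(4+3\log_2a). \tag{5}$$

We use the lemma of Knaster et al. (1929) in the following form. Let $\Delta=\{w\in\mathbb R^m:w\ge0,\ \sum_r w_r=1\}$, and let $E_1,\dots,E_m\subset\Delta$ be closed. If every $w\in\Delta$ lies in some $E_r$ with $w_r>0$, then $E_1\cap\dots\cap E_m\neq\emptyset$.

The next proposition is the main step. It says that in an infeasible system of constraints, some constraint excludes a substantial part of any given measure. If this failed, we could sample $m$ points and map a simplex spanned by them into $X$. On each cell, the violated constraints could be traced to fewer than $a$ vertices of the simplex, and the lemma above rules this out. Two standard devices enter the proof: the branching argument for hitting sets (see Cygan et al., 2015), and the face-by-face construction of maps into contractible sets (Horvath, 1991).

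**Proposition 4.**

*Assume (H1). Let $\varphi_1,\dots,\varphi_M\in\mathcal G$ satisfy $\max_j\varphi_j(x)>1$ for every $x\in X$, and put $b=\lceil\log_2(4M)\rceil$. Then, for every probability measure $\mu$ on $V$, some $j$ satisfies*

$$\mu\{\varphi_j>0\}>\frac1{2ab}.$$

**Proof.**

Put $m=ab$ and $[m]=\{1,\dots,m\}$. Assume for a contradiction that $\mu\{\varphi_j>0\}\le1/(2m)$ for every $j$.

*Choice of a sample.* Draw $y_1,\dots,y_m$ independently from $\mu$, and set

$$B_j=\{r\in[m]:\varphi_j(y_r)>0\},\qquad J_i=\{j:\varphi_j>0\text{ everywhere on }U_i\}.$$

The sets $J_i$ do not depend on the sample. The probability that some $B_j$ has at least $b$ elements is at most

$$M\binom mb(2m)^{-b}\le M2^{-b}\le\frac14 .$$

Call a sequence $r_1,\dots,r_a$ of distinct elements of $[m]$ an *$i$-chain* if the following holds for each $q=1,\dots,a$: there is $j\in J_i$ with $B_j\cap\{r_1,\dots,r_{q-1}\}=\emptyset$, and the least such $j$ satisfies $r_q\in B_j$.

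Fix $i$ and the sequence. The existence and the value of this least $j$ are determined by $y_{r_1},\dots,y_{r_{q-1}}$, and $y_{r_q}$ is independent of these points. The sequence is therefore an $i$-chain with probability at most $(2m)^{-a}$. The probability that an $i$-chain exists for some $i$ is at most

$$Nm^a(2m)^{-a}=N2^{-a}\le\frac14.$$

We may thus fix a sample with no chains and with $|B_j|<b$ for all $j$.

Say that $I\subset[m]$ is an *$i$-transversal* if it meets $B_j$ for every $j\in J_i$. We claim that

$$\text{every $i$-transversal contains an $i$-transversal with fewer than $a$ elements.} \tag{6}$$

Given an $i$-transversal $I$, start from the empty set. Repeatedly take the least $j\in J_i$ whose set $B_j$ has not yet been met, and add an element of $I\cap B_j$. The added elements are distinct, and $a$ additions would form an $i$-chain. The process therefore ends sooner, which proves (6).

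*A map of the simplex into $X$.* For nonempty $I\subset[m]$, let

$$C_I=\{x\in X:\ \varphi_j(x)\le0\text{ for all }j\text{ with }B_j\cap I=\emptyset\}.$$

This set contains $y_r$ for each $r\in I$, so it is contractible by (H1). Moreover, $C_{I'}\subset C_I$ when $I'\subset I$.

Let $\Delta_I$ be the face of $\Delta$ spanned by the vertices in $I$. We construct a continuous map $\psi:\Delta\to X$ with $\psi(\Delta_I)\subset C_I$ for all $I$. Send the $r$-th vertex to $y_r$, and proceed by increasing $|I|$. Once $\psi$ is defined on the boundary of $\Delta_I$, it maps that boundary into $C_I$. Since $C_I$ is contractible, the map extends over $\Delta_I$ with values in $C_I$.

If $\psi(w)\in U_i$, then the support $I$ of $w$ is an $i$-transversal. Otherwise some $j\in J_i$ would have $B_j\cap I=\emptyset$, and $\psi(w)\in C_I$ would give $\varphi_j(\psi(w))\le0$, contrary to the definition of $J_i$.

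*Averaging the transversals.* For each $i$ and each $i$-transversal $Y$ with $|Y|<a$, define

$$O_{i,Y}=\{w\in\Delta:\ \psi(w)\in U_i,\ \ w_r>0\text{ for all }r\in Y\}.$$

These finitely many sets are open in $\Delta$. By (6) and the preceding paragraph, they cover $\Delta$. Choose continuous functions $\rho_{i,Y}\ge0$ on $\Delta$ that sum to 1, with $\rho_{i,Y}=0$ outside $O_{i,Y}$. For $r\in[m]$ put

$$z_r(w)=\sum_{(i,Y):\ r\in Y}\rho_{i,Y}(w).$$

Each $z_r$ is continuous, $z_r(w)>0$ implies $w_r>0$, and

$$\sum_{r=1}^m z_r(w)=\sum_{(i,Y)}\rho_{i,Y}(w)\,|Y|\le a-1. \tag{7}$$

Given $w\in\Delta$, choose $j$ with $\varphi_j(\psi(w))>1$. Since $\varphi_j$ varies by at most 1 on each cell, we have $j\in J_i$ for *every* cell $U_i$ containing $\psi(w)$. Hence $Y$ meets $B_j$ whenever $\rho_{i,Y}(w)>0$, and so

$$\sum_{r\in B_j}z_r(w)\ge1 .$$

As $|B_j|<b$, some $r$ has $z_r(w)\ge1/b$, and this $r$ has $w_r>0$.

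The closed sets $E_r=\{w:z_r(w)\ge1/b\}$ thus satisfy the hypothesis of the lemma of Knaster et al. At a common point of these sets, $\sum_r z_r(w)\ge m/b=a$. This contradicts (7). ■

Taking one function for each cell in Proposition 4 would give depth of order $(\ln N)^{-2}$. To do better we apply it twice, using the first application to reduce the number of functions by greedy covering (Lovász, 1975).

**Proposition 5.**

*Assume (H1). For every probability measure $\mu$ on $V$, there is $x\in V$ with $\operatorname{dep}_\mu(x)>1/\kappa$.*

**Proof.**

Assume that $\operatorname{dep}_\mu(v_i)\le1/\kappa$ for all $i$, and let $\varphi_i\in\mathcal G$ attain the minimum in (4) for $v_i$. Add a constant to $\varphi_i$ so that $\varphi_i(v_i)=4+\epsilon$. Since $V$ is finite, we can take $\epsilon>0$ so small that every $v\in V$ with $\varphi_i(v)<\varphi_i(v_i)-4$ has $\varphi_i(v)\le0$. Then

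$$\varphi_i>3\ \text{ on }U_i,\qquad \mu\{\varphi_i>0\}\le\frac1\kappa. \tag{8}$$

By (8), the $N$ functions $\varphi_i-2$ satisfy the hypothesis of Proposition 4, with $b=a$. Apply that proposition to the uniform measure on a nonempty set $W\subset V$. It shows that some $\varphi_i$ exceeds 2 on more than a fraction $1/(2a^2)$ of $W$.

Start with $W=V$, select such a function, remove the points where it exceeds 2, and repeat. Since $N(1-1/(2a^2))^{2a^3}\le Ne^{-a}<1$, the set $W$ becomes empty after $M\le2a^3$ selections.

The maximum of the selected functions exceeds 2 on $V$, so it exceeds 1 on $X$. Apply Proposition 4 to these $M$ functions and the original measure $\mu$. Now

$$b\le\lceil\log_2(8a^3)\rceil\le4+3\log_2a,$$

so one of them satisfies $\mu\{\varphi_i>0\}>1/(2ab)\ge1/\kappa$. This contradicts (8). ■

Propositions 3 and 5 together yield the main result.

**Theorem 6.**

*Let (1) be feasible, and let a system of $N$ cells, the $\Lambda$ levels, and a family $\mathcal K$ satisfying (H1) and (H2) be given. Whichever violated indices are returned, Algorithm 1 finds a point satisfying (2) after at most*

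$$1+2\kappa\ln(N\Lambda) \tag{9}$$

*tests, where $\kappa$ is defined in (5). For $N\ge16$, this is $O(\ln N\cdot\ln\ln N\cdot\ln(N\Lambda))$ with an absolute constant. In particular, the bound holds when $X$ is convex, the functions $f(t,\cdot)$ and $g(s,\cdot)$ are quasiconvex, and $\mathcal K$ is the family of convex subsets of $X$.*

**Proof.**

The output satisfies (2) by Proposition 3. Consider one execution of Step 3. By Proposition 5, $\operatorname{dep}_\mu(x)>1/\kappa$.

If the test finds no violated index, at least half of $\mathcal L$ is deleted, by the choice of $\alpha$.

Suppose that it returns $t\in T$. By (3) and (H2), the function $\varphi=6f(t,\cdot)/\gamma$ belongs to $\mathcal G$. By (4), more than a fraction $1/\kappa$ of the pairs $(v,\alpha')\in\mathcal L$ with $\alpha'\le\alpha$ satisfy $\varphi(v)\ge\varphi(x)-4$. Each such pair is deleted, because

$$f(t,v)\ge f(t,x)-\frac{2\gamma}3>\alpha\ge\alpha'.$$

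Suppose that it returns $s\in S$. The same argument with $\varphi=6g(s,\cdot)/\eta$ shows that more than a fraction $1/\kappa$ of those pairs satisfy

$$g(s,v)\ge g(s,x)-\frac{2\eta}3>\frac\eta3,$$

and these pairs are deleted.

In all three cases at least a fraction $1/(2\kappa)$ of $\mathcal L$ is deleted. In particular, Step 4 never makes a test. If the algorithm makes $q$ tests, the list is nonempty before the last one, so

$$1\le N\Lambda\Big(1-\frac1{2\kappa}\Big)^{q-1}\le N\Lambda\,e^{-(q-1)/(2\kappa)}.$$

This gives (9). ■

The factor $\Lambda$ matters only when the initial bracket is very wide. Under (H1) the set $X$ is connected, so any two of its points are joined by a chain of at most $N$ overlapping cells. Thus $F$ varies by at most $N\gamma/6$ on $X$, and a single value of $F$ supplies a bracket with $\Lambda\le2N+1$. The bound then reads $O((\ln N)^2\ln\ln N)$.

As an illustration, let $X$ be the product of $[0,n]$ and the unit simplex of $\mathbb R^n$. Let the data be quasiconvex and 1-Lipschitz in the maximum norm, with $\gamma=\eta=1/2$ and a bracket of length $O(n)$. Rounding every coordinate down to a multiple of $1/16$ divides $X$ into at most $(16n+1)(n+1)^{16}$ classes, and small open neighborhoods of these classes are cells. Theorem 6 gives $O((\ln n)^2\ln\ln n)$ tests, although the dimension and the ratio of diameter to tolerance are both of order $n$.

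## 4. WORST-CASE EXAMPLES

The first example concerns the relaxed algorithm of Lin et al. (2012). The others concern all deterministic methods that reach $T$ and $S$ only through tests.

**Problem 7.**

Let $X=S=[0,1]$, let $T$ be a singleton, and start the relaxed algorithm from the index $s=0$.

(a) Take $f=x$, $g(s,x)=s-x$ and $\gamma=\eta<1/2$. Return $s=x+2\eta$ whenever this index lies in $S$. The iterates are $0,2\eta,4\eta,\dots$, so there are at least $\lfloor1/(2\eta)\rfloor$ iterations. This is of order $N$, since $O(1/\eta)$ cells suffice.

(b) Take $f=-x$ and $g(s,x)=\eta sx$. Only $x=0$ is feasible, so $\alpha^*=0$. The relaxed algorithm stops at $\bar x=1$, with $\bar m=1$ and $F(\bar x)=-1$. Hence the two-sided estimate $|F(\bar x)-\alpha^*|\le\gamma+(\ln\bar m)/\bar p$ fails when $\gamma<1$.

In the remaining examples $f\equiv0$, $\alpha_-=\alpha_+=0$ and $\eta=3/4$, so that $\Lambda=1$. The index sets are finite and may be identified with subsets of $\mathbb R$.

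**Problem 8.**

Let $k=2^\ell\ge4$ and $h=\lfloor k/\ell\rfloor$. The binary strings of lengths $0,\ell,2\ell,\dots,h\ell$ form a tree of height $h$ in which every inner node has $k$ children. Let $X$ be the simplex of probability vectors on the leaves.

For $x\in X$, write $x[u]$ for the mass of the leaves with prefix $u$, and $\xi_j(x)$ for the mass of the leaves whose $j$-th bit is 1. For a node $w$ with parent $u$, where $u$ has length $|u|$, define the convex functions

$$\Phi_u(x)=2k\sum_{j=1}^{|u|}|\xi_j(x)-u_j|,\qquad g(w,x)=\max\{2k\,x[w],\ \Phi_u(x)\}.$$

The $j$-th summand is the mass of the leaves that differ from $u$ in bit $j$. Therefore

$$\Phi_u(x)\ge2k(1-x[u]),\qquad\text{and}\quad \Phi_u(x)=0\ \text{ if }x[u]=1. \tag{10}$$

For a leaf $\omega$, let $S_\omega$ consist of the nodes that are not prefixes of $\omega$ but whose parents are. The program with $S=S_\omega$ is feasible, since the unit mass at $\omega$ satisfies all its constraints.

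**Theorem 9.**

*The programs in Problem 8 have a common system of at most $k^{106k}$ cells. A deterministic method that finds a point satisfying (2) for each of them makes at least $h(k-1)$ tests on one of them, for some choice of violated indices. This holds even if the method is given the cells.*

*Consequently, for all large $N$, convex programs with at most $N$ cells and $\Lambda=1$ require at least $c(\ln N)^2/(\ln\ln N)^3$ deterministic tests in the worst case, where $c>0$ is an absolute constant.*

**Proof.**

*The cells.* Call a node $u$ *heavy* for $x$ if $x[u]>1/2$, and *light* otherwise. The heavy nodes form a path starting at the root. Classify the points of $X$ by the following data.

1. The heavy path. There are at most $2^{k+1}\le k^k$ possibilities.
2. The integers $\lfloor32k^2\xi_j(x)\rfloor$ for $j\le h\ell$. There are at most $(32k^2+1)^k\le k^{5k}$ possibilities.
3. The integers $\lfloor32k\,x[w]\rfloor$ for the heavy nodes $w$ other than the root. There are at most $(32k+1)^k\le k^{4k}$ possibilities.
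4. The integers $\lfloor32k\,x[w]\rfloor$ for the light children $w$ of heavy nodes. There are at most $k^2$ such nodes, and their sets of leaves are disjoint, so these integers sum to at most $32k$. There are at most $(k^2+1)^{32k}\le k^{96k}$ possibilities.

This gives at most $k^{106k}$ classes. Within a class, every $\Phi_u$ varies by at most $1/16$, by item 2. If the parent $u$ of $w$ is heavy, then $2k\,x[w]$ also varies by at most $1/16$, by items 3 and 4. If $u$ is light, (10) gives $2k\,x[w]\le k\le\Phi_u(x)$, so $g(w,x)=\Phi_u(x)$. Hence every $g(w,\cdot)$ varies by at most $1/16$ on each class.

By uniform continuity, the nonempty classes have open neighborhoods on which all these functions vary by at most $1/8=\eta/6$. These neighborhoods are the cells.

*The answers.* For every inner node $u$ and every $x\in X$, some child $w$ of $u$ has $g(w,x)\ge1>\eta$. If $u$ is heavy, take a child of largest mass. If $u$ is light, any child will do, by (10).

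Keep a current node, initially the root. Answer a test at $x$ with such a child of the current node, and mark that child. When $k-1$ children have been marked, move to the remaining child. Each answer adds at most one mark, so the rule can be followed for $h(k-1)$ answers. At every stage there is a leaf $\omega$ at or below the current node with no marked prefix, and all the answers given so far belong to $S_\omega$.

Suppose that the method stops after fewer than $h(k-1)$ tests. Apply the rule once more to its output $\bar x$. We obtain a leaf $\omega$ consistent with all the answers and an index $w\in S_\omega$ with $g(w,\bar x)>\eta$. The method therefore fails on this program.

Finally, given a large $N$, let $k$ be the largest power of two with $k^{106k}\le N$. Then $k$ has order $\ln N/\ln\ln N$, and $h(k-1)\ge k^2/(4\log_2k)$. This proves the last assertion. ■

Replacing $g$ by the quasiconvex function $\min\{g,1\}$ preserves the cells and makes every answer in this proof a most violated index. For quasiconvex programs, the lower bound therefore persists even when the maximization over $S$ is exact.

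**Problem 10.**

Let $X=\{1,\dots,N\}$ with singleton cells, and let $S=X\setminus\{\omega\}$ for an unknown $\omega\in X$. Put $g(s,x)=1$ if $s=x$, and $g(s,x)=0$ otherwise. Answering each test at $x$ with $s=x$ forces $N-1$ tests. Thus compactness and continuity alone do not allow a polylogarithmic bound.

**Problem 11.**

Let $X$ be the unit simplex in $\mathbb R^{2^q}$, and put $\sigma_\tau(x)=x_1+\dots+x_\tau$. Keep an interval of coordinates, initially all of them, and let $\tau$ be the last coordinate in its left half. Answer a test at $x$ as follows. If $\sigma_\tau(x)\ge1/2$, return the constraint $2\sigma_\tau\le0$ and keep the right half. Otherwise return $2(1-\sigma_\tau)\le0$ and keep the left half.

Every vertex in the retained interval satisfies all the returned constraints. As in Theorem 9, this forces $q$ tests. The resulting program has $q$ affine constraints. The corresponding integers $\lfloor32\sigma_\tau(x)\rfloor$ are nondecreasing in $\tau$, so they form at most $(q+1)^{32}$ patterns. As before, the program has a system of $N\le(q+1)^{32}$ cells.

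A deterministic method that is not given the cells can therefore be forced to make $N^{1/32}-1$ tests, even with affine data. Some prior information of the kind in Definition 1 is necessary for Theorem 6.

## 5. CONCLUSION

Lin et al. (2012) showed that finitely many arbitrary violated indices suffice for (1), and packing arguments give bounds proportional to a covering number $N$. We have shown that, given the cells and a bracket with polynomially many levels in $N$, the worst-case number of deterministic tests under (H1) and (H2) is $(\ln N)^{2+o(1)}$. This class includes all quasiconvex programs on convex domains, in every dimension.

The result concerns the number of tests only. Algorithm 1 stores up to $N\Lambda$ pairs, and we do not give an efficient way to maximize the depth. For convex Lipschitz programs of small dimension, the center of gravity bound remains smaller than (9). A factor $(\ln\ln N)^4$ separates our upper and lower bounds, and we have not proved a lower bound for randomized methods.
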